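\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\scf}{sc}
\allowdisplaybreaks

\title{\bf How Many Noisy Votes\\Does Proportional Representation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each entry of each approval ballot is reported correctly with a fixed probability $p\in(1/2,1)$, independently. If all voters have the same committee in mind, logarithmically many votes reveal it. We ask how many votes are needed when voters disagree and the committee has to represent their true opinions proportionally. For committees of size $k$ and $m$ alternatives, with $2k\le m\le k^{O(1)}$, we prove that the answer is $\exp(\Theta(k^{1/3}))$. The lower bound holds for every voting rule and already for justified representation (JR). The upper bound holds for the much stronger axiom EJR+ and is attained by a rule that knows $p$. A second rule knows nothing about $p$ and, within the same bound, achieves JR exactly and EJR+ with a doubled quota. In contrast, every approval-based counting choice rule needs $\exp(\Omega(k))$ votes for JR, even with only $k+1$ alternatives.
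\end{abstract}

\section{Introduction}\label{sec:intro}
A committee can be asked to consist of the best alternatives, or it can be asked to reflect the composition of a divided electorate. For approval ballots, the second goal is expressed by proportionality axioms such as {\em justified representation} (JR; \citealp{ABC17}) and its strengthening EJR+ \citep{BP23}. These axioms take the ballots at face value. Ballots contain errors, though, and what we care about is the representation of the opinions behind them.

\citet{CKKK20} introduced a framework for studying approval-based multiwinner voting under noise. All votes are noisy copies of one ground truth committee, and a rule should find this committee when it is given enough votes. Their basic noise model $\M_p$ reports the status of each alternative correctly with probability $p>1/2$. They show that every non-trivial approval-based counting choice (ABCC) rule succeeds in the limit against this model and many others. They point out that a common ground truth addresses individual excellence, and they propose sample complexity and rules outside the ABCC class as topics for further study.

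We take up both topics for proportional representation. Each voter now has her own ground truth, her {\em sincere ballot}, and casts a single vote, obtained by passing this ballot through $\M_p$. The rule sees the votes only. It must elect $k$ out of $m$ alternatives so that the sincere ballots are represented proportionally. Either difficulty is mild on its own. With noise and no disagreement, approval voting needs $O(\log m)$ votes for fixed $p$. With disagreement and no noise, $\tilde O(k^4\log m)$ sampled ballots suffice for EJR+ \citep{K26}.

Our main result is that the two together have a superpolynomial, but subexponential, cost. For fixed $p\in(1/2,1)$ and $2k\le m\le k^{O(1)}$, the sample complexity of JR, of EJR+, and of every axiom between them is
\[
\exp\big(\Theta(k^{1/3})\big).
\]
The upper bound (Section~\ref{sec:upper}) is attained by a denoised version of proportional approval voting (PAV) that is given $p$. The lower bound (Section~\ref{sec:lower}) applies to all rules. Both bounds also track the noise level and the size of the groups to be represented, and they reveal an all-or-nothing behaviour. With a sufficiently large polynomial number of votes, there is a threshold of order $\sqrt{k}/\log^{3/2}k$ seats. Groups with a larger entitlement can be given their full EJR+ guarantee. Groups with a smaller entitlement cannot be promised a single seat by any rule.

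Next (Section~\ref{sec:unknown}), we drop the assumption that $p$ is known. The sincere ballots are then not identifiable, since noise cannot be told apart from disagreement. Still, one committee can serve all explanations of the votes simultaneously: it is enough to apply PAV to the explanation with the most noise. For every fixed $p$, this parameter-free rule achieves JR, as well as EJR+ with a doubled quota, within the bound above. It achieves exact EJR+ in the limit.

Finally (Section~\ref{sec:abcc}), we show that leaving the ABCC class is necessary. With $k+1$ alternatives and fixed $p<1$, each ABCC rule needs $\exp(\Omega(k))$ votes for JR, and PAV fails even in the limit when $k$ is large. The obstacle is the monotonicity of the scores. Local search with suitable non-monotone scores achieves JR with the optimal exponent, in polynomial time. Section~\ref{sec:open} lists what remains open.

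\subsection{Further related work}
The sample complexity of recovering a common ground truth from noisy votes was studied for rankings by \citet{CPS16}; see \citet{ALY22} for an epistemic treatment of approval-based committees. Proportionality from partial but {\em correct} information has been studied by \citet{HKP23}, whose voters answer queries about a few alternatives, and by \citet{K26}, who samples whole ballots and complements the upper bound quoted above with an $\Omega(k^3)$ lower bound. Like \citet{HKP23}, we use marginal PAV scores as certificates of proportionality, and we prove a lower bound by hiding an alternative that has to be elected. \citet{LBGM26} use the same errors as we do, for the objective of voter coverage. In their model a question can be repeated with fresh noise, so that the errors can be removed by majority. Our voters vote once. Other work considers computational questions about uncertain ballots \citep{IIBK22,AKRS24} and the sensitivity of outcomes to perturbations \citep{FGK26}.

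Technically, the closest work is on {\em population recovery}. \citet{DOS17} and \citet{PSW17} showed that, for fixed noise, estimating the probability of a given $k$-bit string to within $\varepsilon$ takes $\exp(\Theta(k^{1/3}\log^{2/3}(1/\varepsilon)))$ noisy samples. Our exponent $1/3$ has the same analytic origin, and we borrow their use of generating functions and of a distribution fitted to the data. Used as a black box to estimate the coverage of committees, their result would give JR for known $p$ with $\exp(O(k^{1/3}\log^{2/3}k))\log m$ votes. It does not imply a lower bound for {\em finding} a proportional committee, and the two problems do differ. By our upper bound, finding an EJR+ committee takes asymptotically fewer votes than estimating the coverage of one given committee to within $1/k$.

\section{Preliminaries}\label{sec:prelim}
Let $A$ be a set of $m$ alternatives. A committee is a subset of $A$ of size $k$, where $2\le k<m$. We write $[t]=\{1,\dots,t\}$ and $\ii=\sqrt{-1}$.

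\subsection{Populations and proportionality}
A {\em population} is a probability distribution $\mu$ over subsets of $A$. A set $T\sim\mu$ is the sincere ballot of a random voter. It can have any size.

\begin{definition}[JR and EJR+]
A committee $W$ satisfies {\em EJR+ at level $\ell\in[k]$} for $\mu$ if
\[
\Pr_{T\sim\mu}\big[c\in T\text{ and }|T\cap W|<\ell\big]<\ell/k\qquad\text{for every }c\notin W.
\]
It satisfies {\em JR} if this holds for $\ell=1$, and {\em EJR+} if it holds for all $\ell\in[k]$. The versions with a {\em doubled quota} have $2\ell/k$ in place of $\ell/k$.
\end{definition}

For a committee $W$, an alternative $c\notin W$, and a function $\varphi$ on $[k+1]$, let
\[
\Gamma_\mu(\varphi)=\E_{T\sim\mu}\big[\ind{c\in T}\,\varphi(|T\cap W|+1)\big].
\]
The pair $(W,c)$ will be clear from the context. We put $\chi_\ell(j)=\ind{j\le\ell}$ and $h(j)=1/j$. In this notation, EJR+ at level $\ell$ asks for $\Gamma_\mu(\chi_\ell)<\ell/k$.

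The Thiele score of $W$ with weights $w$ is $\scf_w(W,\mu)=\E_{T\sim\mu}[\sum_{j=1}^{|T\cap W|}w(j)]$. A {\em PAV committee} of $\mu$ maximizes $\scf_h(\cdot,\mu)$. The next lemma is the standard swap argument of \citet{ABC17,AEH18}.

\begin{lemma}\label{lem:swap}
Let $0\le w\le h$ and $\varepsilon\ge0$. If no exchange of one member of $W$ raises $\scf_w(W,\mu)$ by more than $\varepsilon$, then $\Gamma_\mu(w)\le\frac1{k+1}+\varepsilon$ for every $c\notin W$.
\end{lemma}

\begin{proof}
Let $W'=W\cup\{c\}$. Deleting $a$ from $W'$ lowers the score by $\Delta_a=\E[\ind{a\in T}w(|T\cap W'|)]$. Since $jw(j)\le1$, we have $\sum_{a\in W'}\Delta_a\le1$. By assumption, $\Gamma_\mu(w)=\Delta_c\le\Delta_a+\varepsilon$ for all $a\in W'$. Averaging over $a$ gives the claim.
\end{proof}

\subsection{Noise models}
Let $p\in(1/2,1]$ and $q=1-p$. Given a set $T$, the model $\M_p$ of \citet{CKKK20} outputs a vote $S$ that contains each $a\in T$ with probability $p$ and each $a\notin T$ with probability $q$, independently. We write $\M_p(\mu)$ for the distribution of $S$ when $T\sim\mu$, and we use this notation for $p=1/2$ as well. Our bounds are expressed through
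\[
\sigma=\frac{\sqrt{kpq}}{p-q}\qquad\text{and}\qquad L_\ell=\Big(\frac{\sigma}{\ell}\Big)^{2/3}.
\]
Here $\sigma$ is the standard deviation of the unbiased estimate $(|S\cap W|-kq)/(p-q)$ of $|T\cap W|$. For fixed $p<1$ we have $L_1=\Theta(k^{1/3})$.

\subsection{Evaluating rules against noise}
A rule maps a profile of votes to a committee, possibly at random. Ties are broken uniformly at random, although our positive results hold for any tie-breaking.

\begin{definition}[sample complexity]
A rule {\em achieves} an axiom with $n$ votes if, for every population $\mu$, its outcome on $n$ independent votes from $\M_p(\mu)$ satisfies the axiom for $\mu$ with probability at least $2/3$. The {\em sample complexity} of the axiom is the least $n$ for which some rule does so.
\end{definition}

For a common ground truth, \citet{CKKK20} obtain guarantees against all models in which the probability of $S$ is a decreasing function of $|S\triangle T|$. We work with the family $\M_p$ because no such guarantee is possible for proportionality.

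\begin{example}
Consider the model $\Pr[S\mid T]=2^{1-m}(1-|S\triangle T|/m)$. Let half of the voters have the sincere ballot $\{c\}$ and half $A\setminus\{c\}$. The votes are then uniformly distributed, whatever $c$ is. So for every rule and every $n$, there is a $c$ for which half of the population is left without a representative with probability at least $1-k/m$.
\qed\end{example}

\section{Denoised PAV Needs Subexponentially Many Votes}\label{sec:upper}
Consider a profile $\Pi$ of $n$ votes and let $\tau=\sqrt{3k\ln(mn)/n}$. A {\em test event} is a collection of votes of the form
\[
\{S:\ \ind{c\in S}=b,\ |S\cap W|=x\},
\]
where $W$ is a committee, $c\notin W$, $b\in\{0,1\}$, and $0\le x\le k$. A pair $(\mu,p)$ {\em fits} $\Pi$ if the probability of each test event under $\M_p(\mu)$ differs from its frequency in $\Pi$ by at most $\tau$.

\begin{definition}[denoised PAV]
The rule $\mathrm{DPAV}_p$ picks any population $\hat\mu$ such that $(\hat\mu,p)$ fits the profile, and returns a PAV committee of $\hat\mu$. If there is no such population, it returns an arbitrary committee.
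\end{definition}

We will not show that $\hat\mu$ is close to the true population, or even that the two have similar PAV scores. Instead, we place between $\chi_\ell/\ell$ and $h$ a function whose expectation is cheap to estimate. The first lemma defines the cost of estimating a function. It uses the variables $Z_a=(\ind{a\in S}-q)/(p-q)$. Given $T$, they are independent, with $\E[Z_a]=\ind{a\in T}$ and $|Z_a|\le1/(p-q)$.

\begin{lemma}\label{lem:norm}
For each $\varphi:[k+1]\to\mathbb C$, there is a unique $g_\varphi:\{0,\dots,k\}\to\mathbb C$ with
\[
\E\big[g_\varphi(|S\cap W|)\mid T\big]=\varphi(|T\cap W|+1)
\]
for all sets $T$ and committees $W$. The quantity $\|\varphi\|=\max_x|g_\varphi(x)|$ is a norm. For $\xi\in\R$, the function $j\mapsto e^{\ii\xi j}$ has norm at most $e^{\sigma^2\xi^2/2}$.
\end{lemma}

\begin{proof}
The product $e^{\ii\xi}\prod_{a\in W}(1+(e^{\ii\xi}-1)Z_a)$ depends only on $|S\cap W|$, and its expectation is $e^{\ii\xi(|T\cap W|+1)}$. Both possible values of $Z_a$ satisfy $Z_a(Z_a-1)=\sigma^2/k$. Hence
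\[
|1+(e^{\ii\xi}-1)Z_a|^2=1+2Z_a(Z_a-1)(1-\cos\xi)\le1+\sigma^2\xi^2/k,
\]
and the product has modulus at most $e^{\sigma^2\xi^2/2}$. Taking expectations defines a linear map $g\mapsto\varphi$ between two spaces of dimension $k+1$. Its image contains all exponentials, and these span the target space. So the map is a bijection, and all claims follow.
\end{proof}

\begin{lemma}\label{lem:fit}
\begin{enumerate}
\item[a.] If $\Pi$ consists of $n$ independent votes from $\M_p(\mu)$, then $(\mu,p)$ fits $\Pi$ with probability at least $1-1/n$.
\item[b.] Suppose that $(\mu,p)$ and $(\mu',p)$ both fit $\Pi$ and that
\begin{equation}\label{eq:enough}
\frac{n}{\ln(mn)}>\frac{48k^3(k+1)^4\|\varphi\|^2}{(p-q)^2}.
\end{equation}
Then $|\Gamma_\mu(\varphi)-\Gamma_{\mu'}(\varphi)|<\frac1{k(k+1)}$ for every committee $W$ and every $c\notin W$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $m^{k+3}$ test events. By Hoeffding's inequality, each deviates by more than $\tau$ with probability at most $2(mn)^{-6k}$. A union bound gives (a).

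For (b), note that $\Gamma_\mu(\varphi)$ is the expectation of $Z_c\,g_\varphi(|S\cap W|)$ under $\M_p(\mu)$. This function of $S$ has modulus at most $\|\varphi\|/(p-q)$, and it is constant on each of the $2(k+1)$ test events of $(W,c)$. The probabilities of such an event under $\M_p(\mu)$ and $\M_p(\mu')$ differ by at most $2\tau$. So the difference in question is at most $4(k+1)\tau\|\varphi\|/(p-q)$, which is below $\frac1{k(k+1)}$ by (\ref{eq:enough}).
\end{proof}

By Lemma~\ref{lem:norm}, low frequencies are cheap. We need functions that consist of low frequencies and yet change quickly near the origin. We build them from $\cos\sqrt{y^2-\beta^2}$, a function known from antenna design \citep{vdM54}. Recall that $\cos\sqrt z$ is an entire function of $z$, equal to $\cosh\sqrt{-z}$ for $z<0$.

\begin{lemma}\label{lem:band}
Let $\beta,\theta>0$ and $y_0\in\R$. Define
\[
R(x)=\cos\sqrt{(y_0+\theta x)^2-\beta^2}\qquad\text{and}\qquad u(x)=\frac{R(0)-R(x)}{x},
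\]
where $u$ is extended continuously to $x=0$. Then the functions $j\mapsto u(j)$ and $j\mapsto u(j-1)$ have norm at most $\theta\exp(\beta+\sigma^2\theta^2/2)$.
\end{lemma}

\begin{proof}
Let $J=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $K=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The matrix $\ii yJ+\beta K$ has eigenvalues $\pm\sqrt{\beta^2-y^2}$. By the Lie product formula,
\[
\cos\sqrt{y^2-\beta^2}=\tfrac12\tr e^{\ii yJ+\beta K}=\lim_{N\to\infty}\tfrac12\tr\big(e^{\ii yJ/N}e^{\beta K/N}\big)^N.
\]
The entries of $e^{\beta K/N}$ are non-negative. So the $N$-th term on the right is a non-negative combination of functions $y\mapsto e^{\ii ys}$ with $s\in[-1,1]$. Setting $y=0$ shows that its coefficients sum to $\cosh\beta$. Passing to a weakly convergent subsequence, we obtain a non-negative measure $\rho$ on $[-1,1]$, of mass $\cosh\beta$, with $\cos\sqrt{y^2-\beta^2}=\int e^{\ii ys}\,d\rho(s)$ for all real $y$. Consequently,
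\[
u(x)=-\ii\int e^{\ii y_0s}\int_0^{\theta s}e^{\ii\xi x}\,d\xi\,d\rho(s).
\]
Only frequencies $|\xi|\le\theta$ occur, with total weight at most $\theta\cosh\beta\le\theta e^\beta$. Shifting $x$ changes only the phases. The triangle inequality and Lemma~\ref{lem:norm} finish the proof.
\end{proof}

The next lemma is the key to the upper bounds. Its second part will be used in Section~\ref{sec:unknown}.

\begin{lemma}\label{lem:sandwich}
\begin{enumerate}
\item[a.] For each $\ell\in[k]$, there is a function $\varphi_\ell$ with $\chi_\ell/\ell\le\varphi_\ell\le h$ and $\|\varphi_\ell\|\le e^{8+12L_\ell}$.
\item[b.] There is a function $\varphi_*$ with $\varphi_*(1)=1$, $\varphi_*(2)=0$, $0\le\varphi_*(j)\le\frac1{3j}$ for $j\ge2$, and $\|\varphi_*\|\le e^{8+12L_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $L=L_\ell$ and $\gamma=\frac1{4(1+L)^2}\le\frac14$. For $\kappa\in\{\pi/2,\pi\}$, apply Lemma~\ref{lem:band} with $\theta=2\kappa\sqrt\gamma/\ell$ and $y_0=\beta=\kappa(1-\gamma)/\sqrt\gamma$. Then $R(0)=1$ and
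\[
u(x)=\frac2x\sin^2\Big(\kappa\sqrt{(1-\gamma)v+\gamma v^2}\Big),\qquad\text{where }v=x/\ell.
\]
We have $\theta\le\frac{\pi}{\ell(1+L)}$ and $\beta\le2\pi(1+L)$. Since $\sigma^2=\ell^2L^3$, we also have $\sigma^2\theta^2\le\pi^2L$. The bound of Lemma~\ref{lem:band} is therefore at most $\pi\exp(2\pi+(2\pi+\pi^2/2)L)\le e^{8+12L}$.

For (a), take $\kappa=\pi/2$ and $\varphi_\ell(j)=u(j)/2$. Clearly $0\le\varphi_\ell\le h$. Now let $j\le\ell$, $v=j/\ell$, and $s=(1-\gamma)v+\gamma v^2\in[0,1]$. Euler's product gives
\[
0\le\cos(\pi\sqrt s/2)=\prod_{t\ge1}\Big(1-\frac{s}{(2t-1)^2}\Big)\le1-s=(1-v)(1+\gamma v).
\]
Since $(1-v)(1+\gamma v)^2\le e^{-v+2\gamma v}\le1$, we get $\cos^2(\pi\sqrt s/2)\le1-v$. Hence $\varphi_\ell(j)\ge v/j=1/\ell$.

For (b), take $\ell=1$ and $\kappa=\pi$. Then $u(1)=0$ and $u(0)=2\pi^2(1-\gamma)\ge14$. The function $\varphi_*(j)=u(j-1)/u(0)$ has the required values at $1$ and $2$, and it satisfies $0\le\varphi_*(j)\le\frac1{7(j-1)}\le\frac1{3j}$ for $j\ge2$.
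\end{proof}

For a sufficiently large absolute constant $C$, define
\[
n_\ell=C\,k^8(p-q)^{-3}\,e^{25L_\ell}\ln m.
\]
Every $n\ge n_\ell$ satisfies (\ref{eq:enough}) for all functions of norm at most $e^{8+12L_\ell}$. Indeed, $n/\ln(mn)$ is increasing in $n$, and $\ln(mn_\ell)=O(\ln C\cdot k(p-q)^{-1}e^{L_\ell}\ln m)$.

\begin{theorem}\label{thm:upper}
Let $p\in(1/2,1]$ and let $\mu$ be any population. With probability at least $1-1/n$, the outcome of $\mathrm{DPAV}_p$ on $n$ votes from $\M_p(\mu)$ satisfies EJR+ for $\mu$ at every level $\ell$ with $n\ge n_\ell$. In particular, $\mathrm{DPAV}_p$ achieves EJR+ with any $n\ge n_1$ votes.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fit}a, we may assume that $(\mu,p)$ fits the profile. The rule then returns a PAV committee $W$ of some $\hat\mu$ such that $(\hat\mu,p)$ fits too. Let $c\notin W$ and $n\ge n_\ell$. Lemmas~\ref{lem:sandwich}a, \ref{lem:fit}b, and~\ref{lem:swap} yield
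\[
\frac{\Gamma_\mu(\chi_\ell)}{\ell}\le\Gamma_\mu(\varphi_\ell)<\Gamma_{\hat\mu}(\varphi_\ell)+\frac1{k(k+1)}\le\Gamma_{\hat\mu}(h)+\frac1{k(k+1)}\le\frac1k.\qedhere
\]
\end{proof}

\section{A Matching Lower Bound for All Rules}\label{sec:lower}
We now show that the exponent $L_\ell$ is optimal up to a constant factor. We plant a group of voters whose sincere ballot is $\{c\}$, and we adjust the frequencies of larger ballots containing $c$ so that the votes carry almost no information about $c$. The adjustment uses the following coefficients. The idea of placing them at the squares is taken from the dual polynomial for OR of \citet{S08}; see \citet{BE97} for related polynomials that are small on an arc.

\begin{lemma}\label{lem:coef}
Let $d,s\ge1$ be integers and $t_j=sj^2$ for $0\le j\le d$. There are reals $\alpha_0,\dots,\alpha_d$ with $\alpha_0=1$ and $0\le(-1)^j\alpha_j\le2$ such that
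\[
\Big|\sum_{j=0}^d\alpha_je^{\ii\xi t_j}\Big|\le(sd|\xi|)^d\qquad\text{for all }\xi\in\R.
\]
In particular, $\sum_j\alpha_j=0$.
\end{lemma}

\begin{proof}
Let $\alpha_j=(-s)^d(d!)^2/\prod_{i\ne j}(t_j-t_i)$. Then $\alpha_0=1$. For $j\ge1$, factoring $j^2-i^2$ gives $\prod_{i\ne j}(j^2-i^2)=(-1)^{d-j}(d-j)!(d+j)!/2$, and so
\[
(-1)^j\alpha_j=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\in[0,2].
\]
The sum in the statement is $(-s)^d(d!)^2$ times the divided difference of $t\mapsto e^{\ii\xi t}$ at $t_0,\dots,t_d$. By the Hermite--Genocchi formula, this divided difference is the integral of the $d$-th derivative over a simplex of volume $1/d!$. The sum thus has modulus at most $s^dd!\,|\xi|^d\le(sd|\xi|)^d$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge2k$, $p-q\ge k^{-1/4}$, and $\ell\in[k]$ with $L_\ell\ge8$. For every rule and every
\[
n\le3(p-q)\,e^{L_\ell/8},
\]
there are an alternative $c$ and a population in which a fraction $\ell/k$ of the voters has the sincere ballot $\{c\}$, such that the rule, given $n$ votes, omits $c$ with probability greater than $1/3$.
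\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:coef} with $d=\lfloor L_\ell/8\rfloor$ and $s=5\ell$. The assumption on $p$ gives $\sigma\le k^{3/4}$. Hence $d\le t_d\le\frac5{64}\sigma^{4/3}\le k$.

\paragraph{The populations.} Fix a set $A_0$ of $2k$ alternatives. Let $\U_t$ be the uniform distribution over the $t$-subsets of $A_0$ and, for $c\in A_0$, let $\U^c_t$ be the uniform distribution over those that contain $c$. Note that $\U_t^c\le\frac{2k}t\U_t$ pointwise. The measure
\[
\sum_{j\le d,\ j\text{ odd}}\frac{4\ell}{1+t_j}\,\U_{1+t_j}
\]
has mass at most $\frac45\cdot\frac{\pi^2}8<1$. Complete it to a population $\mu_0$ by putting the remaining mass on the ballot $A_0$. For $c\in A_0$, define
\[
\mu_c=\mu_0+\frac\ell k\sum_{j=0}^d\alpha_j\,\U^c_{1+t_j}.
\]
Only odd $j$ contribute negative terms, and for these $\frac\ell k|\alpha_j|\U^c_{1+t_j}\le\frac{4\ell}{1+t_j}\U_{1+t_j}$. Also, $\sum_j\alpha_j=0$. So $\mu_c$ is a population, and $\mu_c(\{c\})=\ell/k$.

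\paragraph{The votes.} The status of $c$ and of the alternatives outside $A_0$ is the same under all the distributions $\U^c_{1+t_j}$. Therefore $\M_p(\mu_c)-\M_p(\mu_0)$ is $\ell/k$ times the product of a probability distribution on these coordinates and a signed measure $D$ on the subsets of $A_0\setminus\{c\}$. The measure $D$ is invariant under permutations, so its $\ell_1$-norm is $\sum_{y=0}^{2k-1}|D_y|$, where $D_y$ is its total value on the sets of size $y$. As in \citet{DOS17} and \citet{PSW17}, we consider the generating function
\[
F(z)=\sum_yD_yz^y=\sum_j\alpha_j(q+pz)^{t_j}(p+qz)^{2k-1-t_j}.
\]
Let $|z|=1$. Then $\frac{q+pz}{p+qz}=e^{\ii\xi}$ for some $\xi\in[-\pi,\pi]$, and $F(z)=(p+qz)^{2k-1}\sum_j\alpha_je^{\ii\xi t_j}$. If $\xi=0$, then $F(z)=0$. Otherwise, we use the identity $(p+qz)(p-qe^{\ii\xi})=p-q$ to get
\[
|p+qz|^{-2}=1+\frac{4\sigma^2}k\sin^2\frac\xi2\ge1+\frac{4\sigma^2\xi^2}{\pi^2k}.
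\]
For $x\ge0$ we have $(1+x)^{2k-1}\ge\binom kdx^d\ge(kx/d)^d$. Together with Lemma~\ref{lem:coef}, this gives
\[
|F(z)|\le\Big(\frac{\pi\sqrt d}{2\sigma|\xi|}\Big)^d(5\ell d|\xi|)^d=\Big(\frac{5\pi}2\cdot\frac{\ell d^{3/2}}\sigma\Big)^d\le\Big(\frac{5\pi}{2\cdot8^{3/2}}\Big)^d\le e^{-d}.
\]
By the Cauchy--Schwarz inequality and Parseval's identity, $\sum_y|D_y|\le\sqrt{2k}\,e^{-d}$. Moreover, $L_\ell\ge8$ implies $\ell\le\sigma/22\le\frac{\sqrt k}{44(p-q)}$. So the total variation distance between $\M_p(\mu_c)$ and $\M_p(\mu_0)$ is at most
\[
\frac{\ell}{\sqrt{2k}}\,e^{-d}\le\frac{e^{1-L_\ell/8}}{62(p-q)}.
\]
For profiles of $n$ votes, the distance is at most $3e/62<1/6$.

Under $\mu_0$, some $c\in A_0$ is elected with probability at most $1/2$, because $|A_0|=2k$. Under $\mu_c$, this alternative is elected with probability less than $2/3$.
\end{proof}

A committee that omits $c$ gives no representative at all to the planted group. So it violates EJR+ at all levels $1,\dots,\ell$. Substituting $\sigma=\Theta(\sqrt k)$ into Theorems~\ref{thm:upper} and~\ref{thm:lower}, we obtain our main result.

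\begin{corollary}\label{cor:main}
Fix $p\in(1/2,1)$, let $k$ grow, and let $2k\le m\le k^{O(1)}$.
\begin{enumerate}
\item[a.] JR, EJR+, and every axiom that implies the former and is implied by the latter have sample complexity $\exp(\Theta(k^{1/3}))$.
\item[b.] For every integer $a\ge9$, there are constants $c_1,c_2>0$ such that the following holds with $k^a$ votes and large $k$. The rule $\mathrm{DPAV}_p$ achieves EJR+ at all levels $\ell\ge c_2\sqrt k/\ln^{3/2}k$ simultaneously. For $\ell\le c_1\sqrt k/\ln^{3/2}k$, no rule guarantees, with probability $2/3$, even one representative to a unanimous group that forms a fraction $\ell/k$ of the population.
\end{enumerate}
\end{corollary}

\section{The Noise Level Need Not Be Known}\label{sec:unknown}
The noise models compose: $\M_p(\M_r(\mu))=\M_{\hat p}(\mu)$ whenever $2\hat p-1=(2p-1)(2r-1)$. Thus the pairs $(\M_r(\mu),p)$ and $(\mu,\hat p)$ generate exactly the same votes, and a rule that does not know the noise level has to be proportional for both populations. Our rule attributes as much as it can to noise.

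\begin{definition}[parameter-free denoised PAV]
Among all pairs $(\hat\mu,\hat p)$ with $\hat p\in[1/2,1]$ that fit the profile, the rule $\mathrm{DPAV}$ picks one with the smallest $\hat p$. It returns a PAV committee of $\hat\mu$.
\end{definition}

The rule is well defined, since the set of fitting pairs is compact and contains the empirical distribution of the votes paired with $\hat p=1$. Its analysis rests on the fact that a PAV committee stays proportional when any amount of noise is added to the population.

\begin{lemma}\label{lem:persist}
Let $W$ be a PAV committee of $\hat\mu$, let $r\in[1/2,1]$, and let $\mu'=\M_r(\hat\mu)$. For all $c\notin W$ and $\ell\in[k]$,
\[
\Gamma_{\mu'}(\chi_\ell)\le\frac\ell{k+1},\qquad\Gamma_{\mu'}(h)\le\frac2{k+1},\qquad\Gamma_{\mu'}(\varphi_*)\le\frac1{k+1}.
\]
\end{lemma}

\begin{proof}
Put $N=k+1$ and $W'=W\cup\{c\}$. Let $0\le\varphi\le\bar\varphi$ be functions on $[N]$ with $\bar\varphi$ non-increasing. For $0\le j\le N$, take independent $X\sim\Bin(j,r)$ and $Y\sim\Bin(N-j,1-r)$, and let
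\[
V_j=X\varphi(X+Y)+Y\bar\varphi(Y),
\]
where a term is zero if its first factor is zero. We claim that
\begin{equation}\label{eq:persist}
N\cdot\Gamma_{\mu'}(\varphi)\le\max_{0\le j\le N}\E[V_j].
\end{equation}

Let $T\sim\hat\mu$. For $j\ge1$, set $\lambda_j=\frac Nj\Pr[c\in T,\ |T\cap W'|=j]$. By Lemma~\ref{lem:swap}, $\sum_{j\ge1}\lambda_j=N\Gamma_{\hat\mu}(h)\le1$. Set $\lambda_0=1-\sum_{j\ge1}\lambda_j$. Then
\begin{equation}\label{eq:rest}
\Pr[c\notin T]=\sum_{j=0}^k\lambda_j\frac{N-j}N.
\end{equation}
Now $\Gamma_{\mu'}(\varphi)=\E[\ind{c\in S}\varphi(|S\cap W'|)]$, where $S$ is obtained from $T$ by $\M_r$. We condition on $T$. If $c\in T$ and $|T\cap W'|=j$, the conditional expectation is $\E[X\varphi(X+Y)]/j$, by symmetry among the members of $T\cap W'$. Such ballots contribute $\frac{\lambda_j}N\E[X\varphi(X+Y)]$ in total. If $c\notin T$, then each member of $W$ is in $S$ with probability at least $1-r$. So, for {\em every} $j\le k$, the conditional expectation is at most
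\[
(1-r)\,\E\big[\bar\varphi(1+\Bin(k-j,1-r))\big]=\frac{\E[Y\bar\varphi(Y)]}{N-j}.
\]
Applying the $j$-th of these bounds to the $j$-th term of (\ref{eq:rest}), we get $N\Gamma_{\mu'}(\varphi)\le\sum_j\lambda_j\E[V_j]$. This proves (\ref{eq:persist}).

For $\varphi=\bar\varphi=\chi_\ell$, we have $V_j=X\ind{X+Y\le\ell}+Y\ind{Y\le\ell}\le\ell$. For $\varphi=\bar\varphi=h$, we have $V_j\le2$. The first two bounds follow.

For the third, take $\varphi=\varphi_*$, $\bar\varphi(1)=1$, and $\bar\varphi(t)=\frac1{3t}$ for $t\ge2$. Then $V_j\le2/3$ whenever $Y\ge2$. If $j\le1$, then $X\le1$, and $\varphi_*(2)=0$ shows that $V_j\le1$ also for $Y\le1$. Now let $j\ge2$. We have $\Pr[X=1]=jr(1-r)^{j-1}\le j2^{-j}\le1/2$, and so $\E[V_j\mid Y=0]\le\frac12+\frac12\cdot\frac13=\frac23$. If $Y=1$, then $V_j\le4/3$. Finally, $\Pr[Y=1]\le1/2$: this is clear for at most one trial, and for $t\ge2$ trials the probability is at most $(1-1/t)^{t-1}\le1/2$. Hence $\E[V_j]\le\frac12\cdot\frac23+\frac12\cdot\frac43=1$.
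\end{proof}

In the next theorem, $\sigma$ and $n_\ell$ refer to the true value of $p$, which the rule does not see.

\begin{theorem}\label{thm:unknown}
Let $p\in(1/2,1]$ and let $\mu$ be any population. With probability at least $1-1/n$, the outcome of $\mathrm{DPAV}$ on $n$ votes from $\M_p(\mu)$ satisfies, for $\mu$,
\begin{enumerate}
\item[a.] JR, if $n\ge n_1$;
\item[b.] EJR+ with a doubled quota at every level $\ell$ with $n\ge n_\ell$;
\item[c.] EJR+, if $n\ge Ck^{10}(p-q)^{-3}e^{11\sigma^2}\ln m$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fit}a, we may assume that $(\mu,p)$ fits the profile. Then $\hat p\le p$, so there is an $r\in[1/2,1]$ with $2\hat p-1=(2p-1)(2r-1)$. Let $\mu'=\M_r(\hat\mu)$. Since $\M_p(\mu')=\M_{\hat p}(\hat\mu)$, the pair $(\mu',p)$ fits the profile as well. We can thus use Lemma~\ref{lem:fit}b, at the true noise level, to transfer the bounds of Lemma~\ref{lem:persist} from $\mu'$ to $\mu$. Write $\delta=\frac1{k(k+1)}$ and consider any unelected $c$.

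For (a), we have $\Gamma_\mu(\chi_1)\le\Gamma_\mu(\varphi_*)<\Gamma_{\mu'}(\varphi_*)+\delta\le1/k$.

For (b), we have $\Gamma_\mu(\chi_\ell)/\ell\le\Gamma_\mu(\varphi_\ell)<\Gamma_{\mu'}(\varphi_\ell)+\delta\le\Gamma_{\mu'}(h)+\delta<2/k$.

For (c), the discrete Fourier transform expresses $\chi_\ell$ as a combination of $k+1$ exponentials, with frequencies in $[-\pi,\pi]$ and coefficients of modulus at most $1$. So $\|\chi_\ell\|\le(k+1)e^{\pi^2\sigma^2/2}$, and (\ref{eq:enough}) holds for $\chi_\ell$ when $C$ is large enough. Hence $\Gamma_\mu(\chi_\ell)<\frac\ell{k+1}+\delta\le\ell/k$.
\end{proof}

\section{The Limits of ABCC Rules}\label{sec:abcc}
An ABCC rule \citep{LS18} returns a committee $W$ that maximizes $\sum_if(|S_i\cap W|,|S_i|)$, where $f$ is non-decreasing in its first argument. PAV uses $f(x,y)=\sum_{j\le x}1/j$, and the Chamberlin--Courant rule (CC) uses $f(x,y)=\min\{1,x\}$. Applying PAV directly to the votes can fail badly.

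\begin{example}
Let $m=k+1$ and $p<1$. Suppose that a fraction $\eta<q/(1+q)$ of the voters has the sincere ballot $\{c\}$ and the others have $A\setminus\{c\}$. Consider replacing a member of the committee $A\setminus\{c\}$ by $c$. The expected PAV score from a voter of the first kind rises by $(p-q)\E[1/(1+\Bin(k-1,q))]\le\frac{p-q}{qk}$. That from a voter of the second kind falls by at least $\frac{p-q}k$. Since $\eta/q<1-\eta$, PAV omits $c$ in the limit. For $p=0.9$, it ignores a unanimous group of $9\%$ of the voters, however large the committee is.
\qed\end{example}

Other ABCC rules can succeed in the limit, but only slowly. In the next theorem, $f$ may depend on $p$, $k$, and $n$.

\begin{theorem}\label{thm:abcc}
Let $p\in(1/2,1)$, $k\ge6$, and $m=k+1$. No ABCC rule achieves JR with $n<\frac1{48}e^{qk/64}$ votes.
\end{theorem}

\begin{proof}
Split $A$ into a set $P$ of size $\lfloor k/2\rfloor$ and its complement $B$. Then $|P|/m\ge3/8$ and $k/2\le|B|\le3k/4$. Let $\mu$ give mass $1/k$ to each singleton in $P$, and spread the remaining mass evenly over the pairs in $B$. JR forces the election of all of $P$. Each $b\in B$ has $\Pr[b\in T]\ge1/|B|\ge\frac4{3k}$.

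Call a vote $S$ {\em typical} if $|S\cap B|\ge\frac34q|B|$. Whatever the sincere ballot is, the Chernoff bound shows that the vote is atypical with probability at most $e^{-q|B|/32}\le e^{-qk/64}$.

We first show that, in a typical $S$, replacing some $c\in S\cap P$ by some $b\in B\setminus S$ does not lower the probability of the vote. This probability is $q^{|S|}p^{m-|S|}\E_{T\sim\mu}[\prod_{a\in T}\Lambda_a]$, where $\Lambda_a=p/q$ for $a\in S$ and $\Lambda_a=q/p$ otherwise. The replacement changes the expectation by
\[
\Big(\frac pq-\frac qp\Big)\Big(\Pr[b\in T]\cdot\bar\Lambda-\frac1k\Big),
\]
where $\bar\Lambda$ is the average of $\Lambda_a$ over $B\setminus\{b\}$. This average is an increasing affine function of the fraction of $B\setminus\{b\}$ that lies in $S$. It is positive when the fraction is $0$ and equals $1$ when the fraction is $q$. So $\bar\Lambda\ge3/4$ for typical $S$, and the change is non-negative.

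Now let $S\sim\M_p(\mu)$, and let $S'$ be distributed as $S$ with the alternatives relabelled uniformly at random. Their sizes have the same distribution, and $S'$ is uniform given its size. The Chernoff bound applies to $S'$ too. Condition both votes on being typical and of size $y$. By the previous paragraph, the likelihood ratio of $|S\cap B|$ to $|S'\cap B|$ is non-decreasing, so the former stochastically dominates the latter. Both distributions are invariant under permutations of $P$ and of $B$. We can therefore couple the unconditioned votes so that, except with probability $2e^{-qk/64}$,
\begin{equation}\label{eq:couple}
|S|=|S'|,\qquad S\cap P\subseteq S'\cap P,\qquad S\cap B\supseteq S'\cap B.
\end{equation}

Since $m=k+1$, an ABCC rule omits an alternative $a$ of minimum weight $\sum_{i:a\in S_i}\omega(|S_i|)$, where $\omega(y)=f(y,y)-f(y-1,y)\ge0$ for $y\in[k]$ and $\omega(m)=0$. Take $n$ independent coupled pairs, and break ties in both profiles by the same random order. In the profile $(S_i')$, the omitted alternative is uniformly distributed, so it lies in $P$ with probability at least $3/8$. If (\ref{eq:couple}) holds for all pairs, then passing to $(S_i)$ raises no weight in $P$ and lowers no weight in $B$. Hence, on $(S_i)$, the rule omits a member of $P$ with probability at least $3/8-2ne^{-qk/64}>1/3$.
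\end{proof}

For $p\ge2/3$, the order of this exponent is attained by CC, which is the least robust rule in the comparison of \citet{CKKK20}. A voter with $|T\cap W|=x$ gives $W$ an expected CC score of $1-p^k(q/p)^x$. Up to an additive constant, this is $p^k(1-q/p)$ times the Thiele score with weights $w(j)=(q/p)^{j-1}$, and $\chi_1\le w\le h$. By Hoeffding's inequality and Lemma~\ref{lem:swap}, CC achieves JR with $O(k^5p^{-2k}\ln m)$ votes, where $p^{-2k}\le e^{3qk}$.

Once the scores are allowed to be non-monotone, counting is enough to reach the optimal exponent for JR. This also gives efficient rules, whereas denoised PAV optimizes over all populations and committees. For $G:\{0,\dots,k\}\to\R$, let {\em local search with scores $G$} start from any committee and exchange one member as long as this raises $\frac1n\sum_iG(|S_i\cap W|)$ by more than $\varepsilon=\frac1{8k^2}$, for at most $8k^2(k+1)$ steps. Given $G$, it uses a number of arithmetic operations that is polynomial in $n$ and $m$.

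\begin{theorem}\label{thm:local}
For every $p\in(1/2,1]$ and $k$, there are scores $G$ for which local search achieves JR with $\big(\frac k{p-q}\big)^{O(1)}\exp(O(\sigma^{2/3}))\ln m$ votes. There are also scores for which it achieves EJR+ with $\big(\frac k{p-q}\big)^{O(1)}\exp(O(\sigma^{2/3}\ln^{4/3}k))\ln m$ votes.
\end{theorem}

\begin{proof}
Let $0\le w\le h$ and list a committee as $W=\{a_1,\dots,a_k\}$. Let $W_t=\{a_1,\dots,a_{t-1}\}$, and let $B_t\sim\Bin(k-t+1,q)$ be independent of the vote. The variable $B_t$ pads $W_t$ to size $k$ with fictitious alternatives that are not sincerely approved. So, given $T$, the real random variable $\sum_tZ_{a_t}\,g_w(|S\cap W_t|+B_t)$ has expectation
\[
\sum_{t=1}^k\ind{a_t\in T}\,w(|T\cap W_t|+1)=\sum_{j=1}^{|T\cap W|}w(j).
\]
Averaging it over the $B_t$ and over all orderings of $W$ gives a function $G(|S\cap W|)$ with the same expectation and $|G|\le k\|w\|/(p-q)$.

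By Hoeffding's inequality, $O(k^7\|w\|^2(p-q)^{-2}\ln m)$ votes ensure that, with probability at least $2/3$, the average score of every committee $W$ is within $\varepsilon$ of $\scf_w(W,\mu)\in[0,k]$. The search then stops before its step limit, at a committee where no exchange raises $\scf_w$ by more than $3\varepsilon$. By Lemma~\ref{lem:swap} and since $k\ge2$,
\[
\Gamma_\mu(w)\le\frac1{k+1}+\frac3{8k^2}<\Big(1-\frac1{4k}\Big)\frac1k.
\]
For $w=\varphi_1\ge\chi_1$, this gives JR, and Lemma~\ref{lem:sandwich}a bounds the number of votes.

For EJR+, it suffices to have $(1-\frac1{4k})h\le w\le h$. Define $\lambda>0$ by $\cosh\lambda=8k$, and apply Lemma~\ref{lem:band} with
\[
\theta=\min\{\lambda,(\lambda/\sigma)^{2/3}\},\qquad\beta=\frac{\lambda^2+\theta^2}{2\theta}\le\frac{\lambda^2}\theta,\qquad y_0=\beta-\theta.
\]
Then $R(0)=\cosh\lambda=8k$, and $|R(j)|\le1$ for $j\ge1$. So $w(j)=u(j)/(8k+1)$ lies in the required range. Its norm is at most $\lambda\exp(\lambda+\frac32\sigma^{2/3}\lambda^{4/3})$, and $\lambda\le\ln(16k)$.
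\end{proof}

\section{Discussion and open problems}\label{sec:open}
Under one and the same noise model, a common ground truth is revealed by logarithmically many votes, while proportional representation needs $\exp(\Theta(k^{1/3}))$. Our positive results do not rely on the voters being sampled. Hoeffding's inequality requires only independence, so they hold unchanged when the $n$ sincere ballots are fixed arbitrarily and $\mu$ is their empirical distribution.

Two gaps remain for exact EJR+. When $p$ is unknown, we reach the optimal exponent only with a doubled quota, and our bound for the exact quota is exponential in $k$. When $p$ is known, our polynomial-time rule loses a factor of $\log^{4/3}k$ in the exponent. We do not know whether either loss is necessary. We have also made no attempt to optimize the constants in the exponents or the polynomial factors.

The example in Section~\ref{sec:prelim} shows that some restriction on the noise is unavoidable, and Theorem~\ref{thm:unknown} shows that identifiability of the population is not required. It would be interesting to characterize the families of noise models against which a single rule can be proportional in the limit. A first case to settle is that of two unknown error rates, one for missed approvals and one for spurious ones.

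\end{document}
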